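\documentclass[preprint,10pt]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\biboptions{numbers,sort&compress}
\journal{arXiv.org}

\begin{document}

\begin{frontmatter}
\title{Worst-case optimal row-sum bounds for the $Z$-spectral radius\\ of weakly symmetric nonnegative tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider weakly symmetric nonnegative tensors of fixed order $m\ge3$ and large dimension $n$. The upper bound for the $Z$-spectral radius in [J. Zhao, A new $Z$-eigenvalue inclusion theorem for tensors, arXiv:1705.05187] uses only the row sums of the tensor and of its principal subtensors with one index deleted. We show that it can be too large by a factor of order $n^{(m-1)/2}$. A closed-form bound is obtained from the same numbers which is too large by a factor of at most $K_mn^{(m-2)/2}$, with $K_m$ explicit. No bound computed from these numbers has an asymptotically smaller worst-case ratio, even in the constant. More generally, for every $k$, the best worst-case ratio attainable when up to $k$ indices may be deleted is determined up to constants depending on $m$. Its order stays the same for $1\le k\le m/2$, and it never falls below $n^{(\lfloor m/2\rfloor-1)/2}$. Numerical examples are included.
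\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $m\ge3$ and $n\ge2$ be integers and $N=\{1,\dots,n\}$. The set of real tensors $\A=(a_{i_1\cdots i_m})$ with $i_1,\dots,i_m\in N$ is denoted by $\mathbb{R}^{[m,n]}$. For $x\in\mathbb{R}^n$, put
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=x^T(\A x^{m-1}).
\]
A tensor is nonnegative if all its entries are, and weakly symmetric \cite{cpz} if $\nabla\A x^m=m\A x^{m-1}$. Every symmetric tensor is weakly symmetric. We write $\W$ for the set of nonzero weakly symmetric nonnegative tensors in $\mathbb{R}^{[m,n]}$.

A real number $\lambda$ is a $Z$-eigenvalue of $\A$ \cite{qi,lim} if $\A x^{m-1}=\lambda x$ for some real unit vector $x$. The $Z$-spectral radius $\varrho(\A)$ is the largest modulus of a $Z$-eigenvalue.

For $\A\in\W$, $T\subset N$ and $i\in N\setminus T$, let
\[
P_i^T(\A)=\sum_{i_2,\dots,i_m\in N\setminus T}a_{ii_2\cdots i_m}.
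\]
This is the $i$th row sum of the principal subtensor obtained by deleting the indices in $T$. We abbreviate $R_i=P_i^{\emptyset}(\A)$ and $P_i^j=P_i^{\{j\}}(\A)$.

Many upper bounds for $\varrho(\A)$ have been derived from sums of this kind and from bounds on $Z$-eigenvectors; see \cite{sq,wzc,zhao,zhao2,zhao3,zs,ms}. The basic one is due to Song and Qi.

\begin{theorem}\emph{\cite[Corollary 4.5]{sq}}\label{sq}
If $\A\in\W$, then $\varrho(\A)\le\max_{i\in N}R_i$.
\end{theorem}

Wang, Zhou and Caccetta \cite{wzc} used the numbers $P_i^j$ in a Brauer-type inclusion set. Zhao tightened that set and deduced the following bound.

\begin{theorem}\emph{\cite[Theorem 3.1]{zhao}}\label{zh}
If $\A\in\W$, then
\[
\varrho(\A)\le\Omega_{max}=\max_{i\ne j}\max\big\{\min\{P_i^j,P_j^i\},\ \min\{R_i,\Delta_{i,j}\}\big\},
\]
where $\Delta_{i,j}$ is the larger root of $(z-P_i^j)(z-P_j^i)=(R_i-P_i^j)(R_j-P_j^i)$.
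\end{theorem}

Theorem \ref{sq} deletes no index, and Theorem \ref{zh} deletes one. How accurate can a bound computed from the $R_i$ and $P_i^j$ possibly be, and what is gained by deleting more indices?

To make this precise, write $\A\sim_k\B$ if $P_i^T(\A)=P_i^T(\B)$ whenever $|T|\le k$ and $i\notin T$. A \emph{bound of level $k$} is a function $U\ge\varrho$ on $\W$ that is constant on the classes of $\sim_k$. Its \emph{worst-case ratio} is $\sup_{\W}U/\varrho$. The least worst-case ratio of a bound of level $k$ is
\[
G_k(m,n)=\sup\big\{\varrho(\A)/\varrho(\B):\ \A,\B\in\W,\ \A\sim_k\B\big\}.
\]
Indeed, every such $U$ satisfies $U(\B)\ge\sup\{\varrho(\A):\A\sim_k\B\}$, and the right-hand side is itself a bound of level $k$. Below, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $m$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Constants in $O(\cdot)$ also depend only on $m$.

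In this paper, we give a closed-form bound $\Theta$ of level $1$ whose worst-case ratio is at most $K_mn^{(m-2)/2}$, where
\[
K_m=\frac{m}{2(m-1)}\Big(\frac{m}{m-2}\Big)^{(m-2)/2}.
\]
Here $K_3=3\sqrt3/4$, $K_4=4/3$ and $K_m\to e/2$. The worst-case ratio of $\Omega_{max}$, and of related bounds in \cite{sq,wzc,zhao2,zhao3}, has order $n^{(m-1)/2}$. We prove that $G_1(m,n)$ is asymptotic to $K_mn^{(m-2)/2}$ as $n\to\infty$, so $\Theta$ is asymptotically optimal in the worst case. We also prove that $G_k(m,n)\asymp n^{E_k/2}$ for all $k\geq0$ and $n\ge2m$, where
\begin{equation}\label{Ek}
E_0=m-1,\qquad E_k=\max\Big\{\min\{m-2,\ 2(m-1-k)\},\ \lfloor m/2\rfloor-1\Big\}\quad(k\ge1).
\end{equation}
Thus the first deleted index gains a factor of order $\sqrt n$, while further deletions up to $k=m/2$ gain at most a constant. After that each deletion gains a factor of order $n$, until the ratio reaches $n^{(\lfloor m/2\rfloor-1)/2}$; the first and last of these steps may be smaller. Table \ref{tab} lists some values.

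\begin{table}[ht]
\centering
\begin{tabular}{ccccccccc}
\toprule
 &$k=0$&1&2&3&4&5&6&7\\
\midrule
$m=3$&2&1&0&0&0&0&0&0\\
$m=4$&3&2&2&1&1&1&1&1\\
$m=5$&4&3&3&2&1&1&1&1\\
$m=8$&7&6&6&6&6&4&3&3\\
\bottomrule
\end{tabular}
\caption{The exponents $E_k$.}\label{tab}
\end{table}

Testing an inclusion set against all matrices with the same row data is a classical idea; see Varga \cite{varga}. We are not aware of an earlier determination of $G_k$. Bounds for $\varrho(\A)$ through an auxiliary nonnegative matrix appear in Li, Liu and Vong \cite{llv}. Our first estimate is a Schur-type inequality, in the tradition of Hardy, Littlewood and P\'olya \cite{hlp} and Nikiforov \cite{nik}. When all entries may be used, Bhattiprolu \emph{et al}. \cite{bgglt} approximate $\varrho(\A)$ within $O(n^{m/4-1/2})$ in polynomial time. Our results concern what the row sums determine, and do not improve such algorithms.

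\section{A new upper bound for the $Z$-spectral radius}\label{sec2}

We first express the row sums in terms of the form $f(x)=\A x^m=\sum_\alpha f_\alpha x^\alpha$. The sum runs over the vectors $\alpha$ of $n$ nonnegative integers with sum $m$. Every nonzero form of degree $m$ with nonnegative coefficients comes from a symmetric tensor in $\W$.

Let $\|f\|=\max_{\|x\|_2=1}|f(x)|$. For $\A\in\W$ this maximum is attained at some $x\ge0$, and
\[
\varrho(\A)=\|f\|
\]
(see \cite{cpz}). Indeed, every $Z$-eigenvalue is a value of $f$ on the unit sphere, and a maximizer is a $Z$-eigenvector by Lagrange's rule.

Let $\supp\alpha=\{j:\alpha_j>0\}$. Put $\chi_j(\alpha)=1$ if $j\in\supp\alpha$ and $\chi_j(\alpha)=0$ otherwise. For a function $\phi$ of $\alpha$, write $\langle f,\phi\rangle=\sum_\alpha f_\alpha\phi(\alpha)$. Evaluating $m\A x^{m-1}=\nabla f$ at the indicator vector of $N\setminus T$ gives
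\begin{equation}\label{data}
mP_i^T(\A)=\Big\langle f,\ \alpha_i\prod_{j\in T}(1-\chi_j)\Big\rangle,\qquad i\notin T.
\end{equation}

Finally, let $N'=N\setminus\{1\}$. For $J\subseteq N$, let $M_d(J)$ be the average of all products of $d$ distinct variables $x_j$, $j\in J$. Maclaurin's inequality \cite{hlp} and the Cauchy--Schwarz inequality give
\begin{equation}\label{mac}
|M_d(J)|\le\Big(\frac1{|J|}\sum_{j\in J}x_j^2\Big)^{d/2}.
\end{equation}

\begin{theorem}\label{th1}
Let $\A\in\W$. Then
\[
\varrho(\A)\le\Theta(\A)\le K_mn^{(m-2)/2}\varrho(\A),
\]
where
\[
\Theta(\A)=\max_{i\in N}\Big(\sum_{j\in N}q_{ij}^2\Big)^{1/2}\ \text{ if }m=3,\qquad
\Theta(\A)=\max_{i,j\in N}q_{ij}\ \text{ if }m\ge4,
\]
and
\[
q_{ii}=R_i-\frac1{m-1}\sum_{j\ne i}(R_j-P_j^i),\qquad
q_{ij}=\frac{m}{4(m-1)}\big(R_i-P_i^j+R_j-P_j^i\big)\quad(j\ne i).
\]
\end{theorem}

\pf By (\ref{data}), $mR_i=\langle f,\alpha_i\rangle$ and $m(R_j-P_j^i)=\langle f,\alpha_j\chi_i\rangle$. Since $\sum_{j\ne i}\alpha_j=m-\alpha_i$, we obtain $q_{ij}=\langle f,\phi_{ij}\rangle\geq0$, where
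\[
\phi_{ii}=\frac{(\alpha_i-1)\chi_i}{m-1},\qquad
\phi_{ij}=\frac{(\alpha_i+\alpha_j)\chi_i\chi_j}{4(m-1)}\quad(j\ne i).
\]

Let $x\ge0$ be a unit vector and write $x^\alpha=x_{i_1}\cdots x_{i_m}$. This product is the geometric mean of the $m(m-1)$ numbers $x_{i_p}^2x_{i_{p'}}^{m-2}$ with $p\ne p'$. Hence
\[
x^\alpha\le\sum_i\frac{\alpha_i(\alpha_i-1)}{m(m-1)}x_i^m+\sum_{i\ne j}\frac{\alpha_i\alpha_j}{m(m-1)}x_i^2x_j^{m-2}
\le\sum_{i,j}\phi_{ij}(\alpha)x_i^2x_j^{m-2},
\]
because $\alpha_i\le m$ and $4\alpha_i\alpha_j\le(\alpha_i+\alpha_j)^2\le m(\alpha_i+\alpha_j)$ for $i\ne j$. It follows that
\[
f(x)\le\sum_ix_i^2\sum_jq_{ij}x_j^{m-2}.
\]
Each inner sum is at most $\Theta(\A)$. For $m=3$ this is the Cauchy--Schwarz inequality, and for $m\ge4$ it follows from $\sum_jx_j^{m-2}\le1$. So $\varrho(\A)\le\Theta(\A)$. For the other inequality we distinguish two cases.

Case I: $m\ge4$. Fix $i,j\in N$, possibly equal. Put $\varepsilon=(m-2)/n$ and define a unit vector $z$ by $z_l^2=(\delta_{li}+\delta_{lj}+\varepsilon)/m$. Then
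\begin{equation}\label{test}
K_mn^{(m-2)/2}z^\alpha=\frac{\varepsilon}{2(m-1)}\prod_l\Big(1+\frac{\delta_{li}+\delta_{lj}}{\varepsilon}\Big)^{\alpha_l/2}.
\end{equation}
It suffices to show that this is at least $\phi_{ij}(\alpha)$, for then $q_{ij}\le K_mn^{(m-2)/2}f(z)$. We may assume $\alpha_i,\alpha_j\ge1$.

If $i\ne j$, Bernoulli's inequality shows that the product in (\ref{test}) is at least $(\alpha_i+\alpha_j)/(2\varepsilon)$, as required. If $i=j$, we need
\[
(1+t)^{a/2}\ge(a-1)t,\qquad a=\alpha_i,\quad t=2/\varepsilon.
\]
This is clear for $a\le2$. For $a\ge3$, the minimum of $(1+t)^{a/2}/t$ over $t>0$ is attained at $t=2/(a-2)$ and equals $\frac a2\big(1+\frac2{a-2}\big)^{(a-2)/2}$. This is $3\sqrt3/2>2$ for $a=3$, and it is at least $a$ for $a\ge4$ by Bernoulli's inequality.

Case II: $m=3$. Fix $i$ and a unit vector $u\ge0$ with $\sum_jq_{ij}u_j=(\sum_jq_{ij}^2)^{1/2}$. Put $\phi=\sum_ju_j\phi_{ij}$, and define a unit vector $z$ by $z_l^2=(\delta_{li}+u_l^2+1/n)/3$. It suffices to show that $4\phi(\alpha)\le4K_3\sqrt n\,z^\alpha$, and we may assume $\alpha_i\ge1$. Put
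\[
h=1+u_i^2+1/n,\qquad v_j=(1+nu_j^2)^{1/2}.
\]
With $i,j,l$ distinct, the four possibilities are as follows.
\[
\begin{array}{c|cccc}
x^\alpha&x_i^3&x_i^2x_j&x_ix_j^2&x_ix_jx_l\\ \hline
4\phi(\alpha)&4u_i&2u_i+\frac32u_j&\frac32u_j&u_j+u_l\\[2pt]
4K_3\sqrt n\,z^\alpha&\sqrt n\,h^{3/2}&hv_j&\sqrt{h/n}\,v_j^2&\sqrt{h/n}\,v_jv_l
\end{array}
\]
In the first, $h\ge3(u_i^2/n)^{1/3}$ gives $\sqrt n\,h^{3/2}\ge3\sqrt3\,u_i\ge4u_i$. In the second, the Cauchy--Schwarz inequality gives
\[
h^2-4u_i^2=\Big((1-u_i)^2+\frac1n\Big)\Big(\frac1n+(1+u_i)^2\Big)\ge\frac4n,
\]
and then $hv_j\ge(4u_i^2+4/n)^{1/2}(1+nu_j^2)^{1/2}\ge2u_i+2u_j$. The last two follow from $h\ge1$, $v_j^2\ge2\sqrt n\,u_j$ and $v_jv_l\ge\sqrt n(u_j+u_l)$.
\epf

We now compare this with the earlier bounds.

\begin{theorem}\label{th2}
Let $n\ge2m$, and let $U$ be a function on $\W$ such that
\begin{equation}\label{old}
\max_i\min_{j\ne i}P_i^j\le U(\A)\le\max_iR_i\qquad\text{for all }\A\in\W.
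\end{equation}
Then $\sup_{\W}U/\varrho\asymp n^{(m-1)/2}$. Moreover, $G_0(m,n)\asymp n^{(m-1)/2}$.
\end{theorem}

\pf Fix $i$ and let $z_l=\delta_{li}+n^{-1/2}$. Then $\|z\|_2\le2$, and $z^\alpha\ge n^{-(m-1)/2}$ whenever $\alpha_i\ge1$. Therefore
\[
R_i\le\langle f,\chi_i\rangle\le n^{(m-1)/2}f(z)\le2^mn^{(m-1)/2}\varrho(\A).
\]
Together with Theorem \ref{sq}, this proves both upper estimates.

Let $\B$ be the symmetric tensor with form $x_1M_{m-1}(N')$. By (\ref{mac}) and (\ref{data}),
\[
\varrho(\B)\le(n-1)^{-(m-1)/2},\qquad P_1^j(\B)=\frac{n-m}{m(n-1)}\ge\frac1{2m}\quad(j\neq1).
\]
This gives the lower estimate for $U$. The diagonal tensor with the same row sums as $\B$ has the $Z$-eigenvalue $R_1(\B)=1/m$, which gives the lower estimate for $G_0$.
\epf

\begin{remark}\emph{
The bound $\Omega_{max}$ satisfies (\ref{old}), since $\Delta_{i,j}\ge P_i^j$. So do the bounds in \cite[Theorems 4.5 and 4.6]{wzc}, \cite[Theorem 5]{zhao2} and \cite[Theorem 6]{zhao3}. For these, the left inequality is immediate from their formulas, and the right one is contained in \cite[Theorem 3.2]{zhao} and \cite[Theorem 7]{zhao3}. In the worst case, $\Theta$ improves on each of them by a factor of order $\sqrt n$.
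}\end{remark}

\begin{remark}\emph{
Theorem \ref{th1} also gives an inclusion set for any nonzero $\A\in\mathbb{R}^{[m,n]}$. Let $\hat\A$ be the symmetric tensor with form $\sum|a_{i_1\cdots i_m}|x_{i_1}\cdots x_{i_m}$. Every $Z$-eigenvalue $\lambda$ of $\A$, with $Z$-eigenvector $x$, satisfies $|\lambda|=|\A x^m|\le\hat\A|x|^m\le\Theta(\hat\A)$.
}\end{remark}

\section{The best worst-case ratio at each level}\label{sec3}

In this section we determine the order of $G_k$ for all $k$, and the asymptotic value of $G_1$.

\begin{theorem}\label{th3}
Let $m\ge3$, $n\ge2m$ and $k\ge0$. Then $G_k(m,n)\asymp n^{E_k/2}$, with $E_k$ as in \emph{(\ref{Ek})}.
\end{theorem}

The proof uses four lemmas. Throughout, $f$ and $g$ are the forms of $\A$ and $\B$. Put
\[
\chi_S=\prod_{j\in S}\chi_j,\qquad s(\alpha)=\sum_j\chi_j(\alpha)=|\supp\alpha|.
\]
Let $V_k$ be the linear span of the functions $\alpha_i\,p(\chi_1,\dots,\chi_n)$, where $i\in N$ and $p$ is a polynomial of degree at most $k$. Since $\sum_i\alpha_i=m$, it also contains each such $p(\chi_1,\dots,\chi_n)$.

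As $\chi_j^2=\chi_j$ and $\alpha_i\chi_i=\alpha_i$, the space $V_k$ is spanned by the functions in (\ref{data}) with $|T|\le k$. Hence
\begin{equation}\label{equiv}
\A\sim_k\B\iff\langle f-g,\phi\rangle=0\ \text{ for all }\phi\in V_k.
\end{equation}
It is also spanned by the functions $\alpha_i\chi_S$ with $i\in S$ and $|S|\le k+1$. In particular, $V_k=V_{m-1}$ for $k\ge m-1$.

The first lemma allows all exponents to be cut down to $2$. Write $\bar\alpha_i=\min\{\alpha_i,2\}$. A similar fixing of repeated variables is used in \cite[Section 5.1]{bgglt}.

\begin{lemma}\label{l1}
Let $g$ have nonnegative coefficients, and let $y\ge0$ with $\|y\|_2^2\le2$. Then $\sum_\beta g_\beta y^{\bar\beta}\lesssim\|g\|$.
\end{lemma}

\pf For $J\subseteq N$ with $|J|\le m/2$, let $z_J$ be the vector obtained from $y$ by replacing the coordinates in $J$ by $1$. If $\{i:\beta_i\ge2\}=J$, then $y^{\bar\beta}=z_J^\beta\prod_{j\in J}y_j^2$. Therefore
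\[
\sum_\beta g_\beta y^{\bar\beta}\le\sum_Jg(z_J)\prod_{j\in J}y_j^2
\le\Big(2+\frac m2\Big)^{m/2}\|g\|\prod_{j\in N}(1+y_j^2)\le e^2\Big(2+\frac m2\Big)^{m/2}\|g\|.
\]
\epf

\begin{lemma}\label{l2}
Let $1\le k\le m-1$, and let $\A,\B\in\W$ with $\A\sim_k\B$. Then $\varrho(\A)\lesssim n^{E_k/2}\varrho(\B)$.
\end{lemma}

\pf Put $r=m-1-k$. Choose a unit vector $x\ge0$ with $f(x)=\|f\|$, and let $y_i=\max\{x_i,n^{-1/2}\}$. Then $\|y\|_2^2\le2$, and $y_i=n^{-\theta_i/2}$ with $0\le\theta_i\le1$.

For $j\in S\subseteq N$ with $|S|\le k+1$, define
\[
\psi_{j,S}=\begin{cases}
\alpha_j\chi_S,&|S|=k+1,\\[3pt]
(\alpha_j-1)\chi_S\dbinom{m-1-s}{k-|S|},&|S|\le k.
\end{cases}
\]
Here the binomial coefficient is a polynomial of degree $k-|S|$ in $s$, so $\psi_{j,S}\in V_k$. If $s(\beta)=m$, then $(\beta_j-1)\chi_S(\beta)=0$. Thus only binomial coefficients with nonnegative upper entry contribute, and every $\psi_{j,S}$ takes nonnegative integer values. For $|S|\le k$,
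\begin{equation}\label{pos}
\psi_{j,S}(\beta)>0\iff\beta_j\ge2,\quad S\subseteq\supp\beta,\quad s(\beta)-|S|\le r.
\end{equation}
At any given $\beta$, at most $m2^m$ of these functions are nonzero, and each is at most $m2^m$. Hence $\sum_{j,S}\psi_{j,S}(\beta)\lesssim1$.

We claim that for every $\alpha$ there is a pair $(j,S)$ such that
\begin{equation}\label{claim}
\psi_{j,S}(\alpha)\ge1,\qquad\text{and}\qquad y^{\bar\alpha}\le n^{E_k/2}y^{\bar\beta}\ \text{ whenever }\psi_{j,S}(\beta)>0.
\end{equation}

Case I: $s(\alpha)=m$. Take any $S\subseteq\supp\alpha$ with $|S|=k+1$, and any $j\in S$. If $\psi_{j,S}(\beta)>0$, then $y^\beta$ is $\prod_{i\in S}y_i$ times $r$ further factors, each at least $n^{-1/2}$. So
\[
y^{\bar\beta}\ge y^\beta\ge n^{-r/2}\prod_{i\in S}y_i\ge n^{-r/2}y^{\bar\alpha}.
\]
Since $r\le\min\{m-2,2r\}\le E_k$, (\ref{claim}) holds.

Case II: $s(\alpha)\le m-1$. Choose $j$ with $\alpha_j\ge2$. If $s(\alpha)-1\le r$, put $S=\{j\}$ and $\tau=0$. Otherwise, obtain $S$ from $\supp\alpha$ by removing $r$ indices $i\ne j$ with the largest values of $\theta_i$, and put $\tau=\max_{i\in S\setminus\{j\}}\theta_i$.

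In both situations $|S|\le k$, and $\psi_{j,S}(\alpha)\ge1$ by (\ref{pos}). Moreover, $\theta_i\le\tau$ for $i\in S\setminus\{j\}$, and
\begin{equation}\label{al}
\bar\alpha\cdot\theta\ge2\theta_j+\sum_{i\in S\setminus\{j\}}\theta_i+r\tau.
\end{equation}
Now let $\psi_{j,S}(\beta)>0$, and put $t=s(\beta)-|S|\le r$. Let $b$ and $b'$ count the indices $i$ with $\beta_i\ge2$ in $S\setminus\{j\}$ and in $N\setminus S$, respectively. Then
\begin{equation}\label{be}
\bar\beta\cdot\theta\le2\theta_j+\sum_{i\in S\setminus\{j\}}\theta_i+b\tau+t+b'.
\end{equation}
Subtracting (\ref{al}) from (\ref{be}) gives
\[
(\bar\beta-\bar\alpha)\cdot\theta\le(1-\tau)(t+b')+\tau(b+b'+t-r).
\]
We have $t+b'\le2t\le2r$ and $t+b'\le m-\beta_j\le m-2$. Also,
\[
b+b'+t-r\le b+b'\le\lfloor(m-\beta_j)/2\rfloor\le\lfloor m/2\rfloor-1.
\]
Since $0\le\tau\le1$, it follows that $(\bar\beta-\bar\alpha)\cdot\theta\le E_k$. This proves (\ref{claim}).

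Let $\omega_{j,S}$ be the minimum of $y^{\bar\beta}$ over all $\beta$ with $\psi_{j,S}(\beta)>0$, taken to be $0$ if there is no such $\beta$. Put $\Phi=\sum_{j,S}\omega_{j,S}\psi_{j,S}\in V_k$. By (\ref{claim}), $y^{\bar\alpha}\le n^{E_k/2}\Phi(\alpha)$ for all $\alpha$. By the choice of $\omega_{j,S}$, $\Phi(\beta)\lesssim y^{\bar\beta}$ for all $\beta$. Using (\ref{equiv}) and Lemma \ref{l1}, we conclude that
\[
\|f\|\le\sum_\alpha f_\alpha y^{\bar\alpha}\le n^{E_k/2}\langle f,\Phi\rangle=n^{E_k/2}\langle g,\Phi\rangle\lesssim n^{E_k/2}\|g\|.
\]
\epf

The next two lemmas give the matching lower estimates. In the first, a large diagonal entry is hidden from the row sums.

\begin{lemma}\label{l3}
Let $n\ge2m$, $1\le k\le m-2$ and $r=m-1-k$. Then $G_k(m,n)\gtrsim n^{\min\{m-2,\,2r\}/2}$.
\end{lemma}

\pf Write $(x)_t=x(x-1)\cdots(x-t+1)$. For $a\ge0$ and $1\le\ell\le m-a$, let $\lambda_1,\dots,\lambda_\ell$ be positive integers that have sum $m-a$ and differ by at most $1$. Define
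\[
u_{a,\ell}=\frac{x_1^a}{(n-1)_\ell}\sum_{j_1,\dots,j_\ell\in N'\text{ distinct}}x_{j_1}^{\lambda_1}\cdots x_{j_\ell}^{\lambda_\ell},\qquad u_{m,0}=x_1^m.
\]
No two of these forms share a monomial. Exactly $\max\{0,2\ell-(m-a)\}$ of the $\lambda_p$ equal $1$. On the unit sphere $\sum_j|x_j|\le\sqrt n$, and $\sum_j|x_j|^\lambda\le1$ for $\lambda\ge2$. Hence
\begin{equation}\label{normu}
\|u_{a,\ell}\|\lesssim n^{-\min\{m-a,\,2\ell\}/2}.
\end{equation}

Let $i\in S$ with $|S|\le m-1$, and put $t=|S\cap N'|$. A uniformly random tuple $(j_1,\dots,j_\ell)$ contains $S\cap N'$ with probability $(\ell)_t/(n-1)_t$. Given that it does, each index of $S\cap N'$ has mean exponent $(m-a)/\ell$. Therefore
\begin{equation}\label{pair}
(n-1)_t\,\langle u_{a,\ell},\alpha_i\chi_S\rangle=
\begin{cases}
a\,(\ell)_t,&i=1,\\
\min\{a,1\}(m-a)(\ell-1)_{t-1},&i\ne1,\ 1\in S,\\
(m-a)(\ell-1)_{t-1},&1\notin S.
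\end{cases}
\end{equation}
This also holds for $(a,\ell)=(m,0)$.

Consider a form
\[
w=x_1^m+\sum_{\ell=r}^{m-2}c_{2,\ell}u_{2,\ell}+\sum_{\ell=r}^{m-1}c_{1,\ell}u_{1,\ell}+\sum_{\ell=r+1}^{m}c_{0,\ell}u_{0,\ell},
\]
and let $c_{a,\ell}=0$ outside these ranges. By (\ref{pair}), $\langle w,\phi\rangle=0$ for all $\phi\in V_k$ provided that, for all polynomials $p$ of degree at most $k$ and $q$ of degree at most $k-1$,
\begin{align}
m\,p(0)+\sum_\ell(c_{1,\ell}+2c_{2,\ell})\,p(\ell)&=0,\label{c1}\\
\sum_\ell\big((m-1)c_{1,\ell}+(m-2)c_{2,\ell}\big)\,q(\ell)&=0,\label{c2}\\
\sum_\ell\big(mc_{0,\ell}+(m-1)c_{1,\ell}+(m-2)c_{2,\ell}\big)\,p(\ell)&=0.\label{c3}
\end{align}
We solve these conditions in turn by Lagrange interpolation.

First, (\ref{c1}) determines $c_{1,\ell}+2c_{2,\ell}$ at the $k+1$ points $\ell=r,\dots,m-1$. In particular, it determines $c_{1,m-1}$. Next, (\ref{c2}) determines $(m-1)c_{1,\ell}+(m-2)c_{2,\ell}$ at the $k$ points $\ell=r,\dots,m-2$. Since $(m-2)-2(m-1)\ne0$, all $c_{1,\ell}$ and $c_{2,\ell}$ are now determined. Finally, (\ref{c3}) determines $c_{0,\ell}$ at the $k+1$ points $\ell=r+1,\dots,m$. The solution does not depend on $n$.

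Write $w=f-g$, where $f$ collects the positive terms and $-g$ the negative ones. Since $\langle w,1\rangle=0$, both forms are nonzero. By (\ref{equiv}), their symmetric tensors satisfy $\A\sim_k\B$. Now $\|f\|\ge1$ because $f$ contains $x_1^m$, while $\|g\|\lesssim n^{-\min\{m-2,2r\}/2}$ by (\ref{normu}).
\epf

\begin{lemma}\label{l4}
Let $n\ge2m$. Then $G_k(m,n)\gtrsim n^{(\lfloor m/2\rfloor-1)/2}$ for every $k\geq0$.
\end{lemma}

\pf For $m=3$ this follows from $G_k\ge1$. Let $m\ge4$, and put $\ell=\lfloor m/2\rfloor-1$, $a=m-2\ell\in\{2,3\}$ and $d=a-1+\ell$. With $I$ running over the $\ell$-element subsets of $N'$, define
\[
g=\sum_Ix_1^a\prod_{i\in I}x_i^2,\qquad
f=\frac1d\sum_Ix_1\Big(\prod_{i\in I}x_i\Big)\Big((a-1)x_1^d+\sum_{i\in I}x_i^d\Big).
\]
In each form, the monomials with support $\{1\}\cup I$ have total coefficient $1$. Their weighted mean exponent is $a$ at the index $1$ and $2$ at each index of $I$. By (\ref{data}), the two symmetric tensors have the same $P_i^T$ for all $T$ and all $i\notin T$.

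We have $\|g\|\le1$. Evaluating $f$ at the unit vector with $x_1=2^{-1/2}$ and $x_i=(2n-2)^{-1/2}$ for $i\in N'$ gives
\[
\|f\|\ge\frac{2^{-m/2}}d\binom{n-1}{\ell}(n-1)^{-\ell/2}\gtrsim n^{\ell/2}.
\]
\epf

\noindent{\bf Proof of Theorem \ref{th3}.} The case $k=0$ is contained in Theorem \ref{th2}. For $1\le k\le m-1$, the upper estimate is Lemma \ref{l2}. The lower estimate follows from Lemmas \ref{l3} and \ref{l4}; for $k=m-1$ only the latter is needed. For $k>m-1$ we have $G_k=G_{m-1}$ and $E_k=E_{m-1}$.
\epf

At level $1$, the construction of Lemma \ref{l3} even attains the constant of Theorem \ref{th1}.

\begin{theorem}\label{th4}
For fixed $m\ge3$ and $n\to\infty$,
\[
\big(1-O(n^{-1/2})\big)K_mn^{(m-2)/2}\le G_1(m,n)\le\sup_{\W}\Theta/\varrho\le K_mn^{(m-2)/2}.
\]
\end{theorem}

\pf The last two inequalities follow from Theorem \ref{th1}, since $\Theta$ has level $1$. For the first, take $w=f-g$ from the proof of Lemma \ref{l3} with $k=1$ and $r=m-2$. Pairing $w$ with $\alpha_1-\chi_1\in V_1$ gives $c_{2,m-2}=-(m-1)$.

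Every other term of $g$ is a constant multiple of one of $u_{1,m-2}$, $u_{1,m-1}$, $u_{0,m-1}$, $u_{0,m}$. By (\ref{normu}), these have norm $O(n^{-(m-1)/2})$. Since $u_{2,m-2}=x_1^2M_{m-2}(N')$, inequality (\ref{mac}) gives
\[
(m-1)\|u_{2,m-2}\|\le(m-1)\max_{0\le t\le1}t\Big(\frac{1-t}{n-1}\Big)^{(m-2)/2}=\frac{1}{K_m(n-1)^{(m-2)/2}},
\]
the maximum being attained at $t=2/m$. Thus $\|g\|\le(1+O(n^{-1/2}))K_m^{-1}n^{-(m-2)/2}$, while $\|f\|\ge1$.
\epf

The uneven behaviour of $E_k$ is caused by entries with repeated indices. Let $\W_0$ consist of the tensors in $\W$ whose entries vanish whenever two indices coincide, such as adjacency tensors of weighted uniform hypergraphs. Define $G_k^0$ like $G_k$, with $\W_0$ in place of $\W$.

\begin{theorem}\label{th5}
Let $m\geq3$, $n\ge2m$ and $0\le k\le m-1$. Then $G_k^0(m,n)\asymp n^{(m-1-k)/2}$.
\end{theorem}

\pf In the proof of Lemma \ref{l2}, (\ref{claim}) is needed only when $f_\alpha>0$. For $\A\in\W_0$ only Case I occurs. That case gives (\ref{claim}) with $r=m-1-k$ in place of $E_k$, also when $k=0$. This proves the upper estimate.

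The lower estimate is trivial for $k=m-1$, so let $k\le m-2$. Put $H=\{1,\dots,m\}$ and $v_t=M_t(H)M_{m-t}(N\setminus H)$ for $0\le t\le m$. For $i\in S$ with $|S|\le k+1$, $|S\cap H|=b$ and $|S\setminus H|=b'$,
\[
\langle v_t,\alpha_i\chi_S\rangle=\frac{(t)_b\,(m-t)_{b'}}{(m)_b\,(n-m)_{b'}}.
\]
This is a polynomial in $t$ of degree at most $k+1$. By Lagrange interpolation there are numbers $c_t$, independent of $n$, such that $w=v_m-\sum_{t=0}^{k+1}c_tv_t$ satisfies $\langle w,\phi\rangle=0$ for all $\phi\in V_k$.

Write $w=f-g$ as before. Then $\|f\|\ge\|v_m\|=m^{-m/2}$, and $\|g\|\lesssim n^{-(m-1-k)/2}$ by (\ref{mac}).
\epf

\begin{remark}\emph{
Some earlier bounds also use the entries $a_{i\cdots i}$ and $a_{ij\cdots j}$, or the sum of the entries $a_{ii_2\cdots i_m}$ with $i\in\{i_2,\dots,i_m\}$; see \cite{wzc,zhao3}. All these numbers vanish on $\W_0$. By Theorem \ref{th5}, adding them to the $R_i$ and $P_i^j$ cannot bring the worst-case ratio below the order $n^{(m-2)/2}$.
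}\end{remark}

We end the section with three examples.

\begin{example}\emph{
Let $\A\in\mathbb{R}^{[4,n]}$ have all entries equal to $1$. Then $\varrho(\A)=n^2$, $R_i=n^3$ and $P_i^j=(n-1)^3$. Theorem \ref{th1} gives $\Theta(\A)=2n^2-(4n-1)/3$. For $n=100$ we have $\varrho(\A)=10000$, and
\[
\Theta(\A)=19867,\qquad\Omega_{max}=1000000.
\]
Every bound satisfying (\ref{old}) is at least $970299$.
}\end{example}

\begin{example}\emph{
For the tensor $\A\in\mathbb{R}^{[3,3]}$ of \cite[Example 3.2]{zhao}, the row sums are $14.5$, $8.5$, $8.5$, and
\[
P_1^2=7,\quad P_1^3=5.5,\quad P_2^1=3,\quad P_2^3=5.5,\quad P_3^1=1.5,\quad P_3^2=6.
\]
Hence
\[
(q_{ij})=\begin{pmatrix}8.25&4.875&6\\4.875&3.5&2.0625\\6&2.0625&2.5\end{pmatrix},
\qquad\Theta(\A)\approx11.3061,
\]
whereas $\Omega_{max}\approx11.7268$.
}\end{example}

\begin{example}\emph{
For $m=3$ and $k=1$, the pair constructed in Lemma \ref{l3} is
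\[
f=x_1^3+3u_{1,2}+2u_{0,2},\qquad g=2u_{2,1}+2u_{1,1}+2u_{0,3}.
\]
The two tensors have the same $R_i$ and $P_i^j$. Yet $\|f\|\ge1$, while $\|g\|\le4/(3\sqrt{3n})+O(1/n)$.
}\end{example}

\begin{remark}\emph{
The bound $\Theta$ is not smaller than $\Omega_{max}$ for every tensor. For \cite[Example 3.1]{zhao}, where $n=2$, it gives $41/9\approx4.5556$ against $4.3971$. The bound $\min\{\Theta,\Omega_{max}\}$ has level $1$, never exceeds $\Omega_{max}$, and keeps the guarantee of Theorem \ref{th1}.
}\end{remark}

\section{Conclusions}

For weakly symmetric nonnegative tensors of fixed order $m\geq3$, we have found the order of the best worst-case ratio with which the row sums of principal subtensors, with at most $k$ indices deleted, can bound the $Z$-spectral radius. For $k=1$, the explicit bound $\Theta$ attains this ratio asymptotically, and its worst-case ratio is smaller than that of $\Omega_{max}$ by a factor of order $\sqrt n$. It remains optimal in order for all $1\le k\le m/2$. For larger $k$, the optimal bound is given here only as a supremum over a class of tensors, and we make no claim about the cost of computing it.

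\end{document}
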